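# A SHORT PROOF OF CONSISTENCY FOR REDUCED-RANK LINEAR DISCRIMINANT ANALYSIS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng, Zhang and Mai (2023) bounded the rank selection, subspace estimation, and classification errors of a doubly penalized discriminant analysis. This note gives a short proof of their theorem, with the same assumptions, tuning ranges, and form of probability bound. The only results quoted are the inequalities of Bernstein and Weyl. The main observation is that the threshold used to select the rank also makes the sample covariance matrix well conditioned on the selected subspace. The classifier can therefore be analyzed directly from its normal equations, whether or not the selected rank is correct. As a by-product, the exponent in the classification bound improves from 1/3 to 1/2, and this bound no longer depends on the smallest nonzero singular value of the target matrix. One further paragraph raises the exponent to one.

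*Key words and phrases:* Dimension reduction, excess risk, linear discriminant analysis, nuclear norm penalty, singular value thresholding.

## 1. Introduction

Many high-dimensional versions of linear discriminant analysis (LDA) estimate the discriminant directions by convex optimization (e.g., Cai and Liu (2011); Mai, Yang and Zou (2019); Gaynanova (2020)). The low-rank sparse LDA of Zeng, Zhang and Mai (2023) has three stages. It minimizes a quadratic loss with group lasso and nuclear norm penalties, keeps the singular vectors of the solution whose singular values reach a threshold, and fits a classical LDA to the projected data. Their Theorem 1 states that this procedure selects the true rank, estimates the discriminant subspace accurately, and nearly attains the Bayes error. Zeng, Mai and Zhang (2024) develop a related framework for sufficient dimension reduction.

In this note, we give a short proof of that theorem. The third stage needs the most care, because it inverts a covariance matrix on a subspace chosen from the same data. One could identify the rank, align the estimated basis with the true one, perturb the inverse, and then bound the probability of falling near a decision boundary. None of this is needed. By thresholding, every unit vector of the selected subspace is the image of a vector of controlled length under the penalized solution, and so has a controlled $L_1$-norm. Entrywise moment bounds then apply on the whole subspace, and one use of the normal equations bounds the error of the fitted directions.

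The remaining ingredients are known ideas, which we prove in the form required. Lemma 2 is the usual slow-rate argument for the lasso. Its closest precedent is Gaynanova (2020, Theorem 1 and Corollary 1), who treats optimal scoring without thresholding or refitting; see also Chatterjee (2013). Rank selection by thresholding singular values appears in Bunea, She and Wegkamp (2011), and our subspace bound is an elementary case of the perturbation argument of Wedin (1972). The passage from scores to errors is a version of the plug-in inequality of Devroye, Györfi and Lugosi (1996, Chap. 2).

A classification bound with exponent 1/3 appears earlier in Mai, Yang and Zou (2019). Bounds that are quadratic in the estimation error are given by Cai and Zhang (2019), Bing and Wegkamp (2023), and Bing, Li and Wegkamp (2026). The last paper gives a general reduction, based on truncation levels and tail probabilities, that takes the error of the estimated directions as its input. Here, Lemma 3 supplies that input for the refitted rule, and a second moment replaces the truncation. The original proof of Zeng, Zhang and Mai (2023) is in an online supplement that was not available to me. I therefore make no line-by-line comparison with it, and the standard steps may well overlap.

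The notation is as follows. For a matrix $A$ with rows $a_i^\top$ and singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, let $\|A\|_{2,1}=\sum_i\|a_i\|_2$ and $\|A\|_\star=\sum_i\sigma_i(A)$. Let $\|A\|_F$ be the Frobenius norm, $\|A\|_{\max}$ the largest absolute entry, and $P_A$ the orthogonal projection onto $\mathrm{span}(A)$. The $k$th coordinate vector is $e_k$. The Cauchy–Schwarz inequality, applied to the rows, gives

$$
\|Ah\|_1\le\|A\|_{2,1}\|h\|_2,\qquad |\mathrm{tr}(A^\top\Gamma A)|=\Big|\sum_{i,j}\Gamma_{ij}a_i^\top a_j\Big|\le\|\Gamma\|_{\max}\|A\|_{2,1}^2. \tag{1.1}
$$

For a single column, $\|\cdot\|_{2,1}$ is the $L_1$-norm.

## 2. Reduced-Rank LDA

### 2.1. The model

Let $(X_i,Y_i)$, for $i=1,\ldots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{1,\ldots,K\}$, where

$$
\Pr(Y=k)=\pi_k,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma). \tag{2.1}
$$

Put $\mu=\sum_k\pi_k\mu_k$, $\theta_k=\Sigma^{-1}(\mu_k-\mu)$, and $m_k=(\mu_k+\mu)/2$. Dividing each class density by that of $N(\mu,\Sigma)$ shows that $q_k(x)=\Pr(Y=k\mid X=x)$ is proportional in $k$ to $\exp\{s_k(x)\}$, where

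$$
s_k(x)=(x-m_k)^\top\theta_k+\log\pi_k .
$$

The Bayes rule is thus $\phi(x)=\operatorname{argmax}_k s_k(x)$.

Let $U\in\mathbb R^{p\times K}$ have columns $\pi_k^{1/2}(\mu_k-\mu)$, and let $B=\Sigma^{-1}U$. Write $d$ for the rank of $B$, $\sigma_{\min}=\sigma_d(B)$, and $\beta\in\mathbb R^{p\times d}$ for the matrix of its leading $d$ left singular vectors. The reduced-rank model has $d<K-1$, although the proof does not use this restriction.

### 2.2. The estimator

Let $\widehat\pi_k$, $\bar X_k$, and $\bar X$ be the sample class proportions, class means, and overall mean. Let $\widehat U$ have columns $\widehat\pi_k^{1/2}(\bar X_k-\bar X)$, and let $\widehat\Sigma=n^{-1}\sum_i(X_i-\bar X_{Y_i})(X_i-\bar X_{Y_i})^\top$. The estimator $\widehat B$ is any minimizer over $A\in\mathbb R^{p\times K}$ of

$$
F(A)=\tfrac12\mathrm{tr}(A^\top\widehat\Sigma A)-\mathrm{tr}(A^\top\widehat U)+\lambda_1\|A\|_{2,1}+\lambda_2\|A\|_\star .
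$$

Given $\delta>0$, let $\widehat d$ be the number of singular values of $\widehat B$ that are at least $\delta$. Collect these values in a diagonal matrix $\Lambda$, and the corresponding left and right singular vectors in $\widehat\beta$ and $V$. Then,

$$
\widehat\beta=\widehat BV\Lambda^{-1}. \tag{2.2}
$$

Write $\widehat{\mathcal S}=\mathrm{span}(\widehat\beta)$. The classical LDA fitted to $(\widehat\beta^\top X_i,Y_i)$ is $\widehat\phi(x)=\operatorname{argmax}_k\widehat s_k(x)$, where $\widehat m_k=(\bar X_k+\bar X)/2$ and

$$
\widehat s_k(x)=(x-\widehat m_k)^\top\widehat\theta_k+\log\widehat\pi_k,\qquad
\widehat\theta_k=\widehat\beta(\widehat\beta^\top\widehat\Sigma\widehat\beta)^{-1}\widehat\beta^\top(\bar X_k-\bar X). \tag{2.3}
$$

Ties are broken in any fixed way, and $\widehat\theta_k=0$ if $\widehat d=0$.

## 3. Theoretical Properties

### 3.1. The main result

For an independent test pair $(X^\star,Y^\star)$, let $R=\Pr\{\phi(X^\star)\ne Y^\star\}$, and let $R_n$ be the probability that $\widehat\phi(X^\star)\neq Y^\star$, given the training data. Define

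$$
D(\beta,\widehat\beta)=(2d)^{-1/2}\|P_\beta-P_{\widehat\beta}\|_F,\qquad \tau=\max\{\|B\|_{2,1}+\|B\|_\star,\ 2K^{1/2}\},
$$

and let $\varphi_{\min}$ be the smallest eigenvalue of $\Sigma$. The assumptions are those of Zeng, Zhang and Mai (2023), with positive constants $M$, $T$, and $Q$.

(A1) The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

(A2) Each $\pi_k$ lies in $[1/(TK),T/K]$.

(A3) For $j\neq k$, $(\mu_k-\mu_j)^\top\Sigma^{-1}(\mu_k-\mu_j)$ lies in $[1/Q,Q]$.

We also keep their tuning ranges:

$$
5\varepsilon\tau<\lambda_1\le6\varepsilon\tau,\qquad 0<\lambda_2\le\lambda_1,\qquad
\Big(\frac{22\varepsilon}{\varphi_{\min}}\Big)^{1/2}\tau<\delta\le2\Big(\frac{22\varepsilon}{\varphi_{\min}}\Big)^{1/2}\tau. \tag{3.1}
$$

**Theorem 1.** *Assume* (2.1) *and* (A1)–(A3). *There are constants $c_0,C_0>0$, depending only on $K,M,T,Q$, with the following property. Let $0<\varepsilon\le\tau^{-2}$, and let* (3.1) *hold. With probability at least $1-C_0p^2\exp(-c_0n\varepsilon^2)$, the function $F$ has a minimizer, and for every minimizer the rule $\widehat\phi$ is well defined and*

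*(i) $\widehat d=d$, if $\sigma_{\min}\ge2\delta$;*

*(ii) $D^2(\beta,\widehat\beta)\le C_0\varepsilon\tau^2/\sigma_{\min}^2$, if $\sigma_{\min}\ge2\delta$;*

*(iii) $0\le R_n-R\le C_0(\varepsilon\tau^2)^{1/2}$, whatever the value of $\sigma_{\min}$.*

The original theorem treats $K$ and $\sigma_{\min}$ as fixed. To recover it, take

$$
C=\min\{1,\ c_0,\ \sigma_{\min}^2/(352M)\},\qquad C'=C_0\max\{1,\sigma_{\min}^{-2}\}.
$$

If $\varepsilon\tau^2\le C$, then $4\delta^2\le352M\varepsilon\tau^2\le\sigma_{\min}^2$ and $(\varepsilon\tau^2)^{1/2}\le(\varepsilon\tau^2)^{1/3}$. This gives the following statement.

**Corollary 1** (Zeng, Zhang and Mai (2023, Theorem 1)). *Assume* (2.1), (A1)–(A3), *$0<\varepsilon\le C\tau^{-2}$, and* (3.1). *With probability at least $1-C'p^2\exp(-Cn\varepsilon^2)$,*

$$
\widehat d=d,\qquad D^2(\beta,\widehat\beta)\le C'\varepsilon\tau^2,\qquad |R_n-R|\le C'(\varepsilon\tau^2)^{1/3}.
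$$

The proof of (iii) does not use the lower bound in (A3). Using it gives a sharper rate, which is not needed for Corollary 1.

**Proposition 1.** *After enlarging $C_0$, conclusion (iii) of Theorem* 1 *can be replaced by $0\le R_n-R\le C_0\varepsilon\tau^2$.*

### 3.2. Three lemmas

The hypotheses of Theorem 1 are in force from now on. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $K,M,T,Q$. Assumptions (A1) and (A3) give $\|\mu_k-\mu_j\|_2^2\le MQ$, and (3.1) gives $22\varepsilon\tau^2/M<\delta^2\le88M\varepsilon\tau^2$. Because $\mu$ is an average of the $\mu_j$, $\tau\ge1$, and $\varepsilon\tau^2\le1$, it follows that

$$
\|\mu_k-\mu\|_2\lesssim1,\qquad\|\theta_k\|_2\lesssim1,\qquad \varepsilon\le\varepsilon\tau\le\varepsilon\tau^2\lesssim\delta^2\lesssim\delta\lesssim1. \tag{3.2}
$$

The first lemma is the only place where the randomness of the training data enters.

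**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-C_0p^2\exp(-c_0n\varepsilon^2)$ on which, for all $k$, $\widehat\pi_k\ge\pi_k/2$ and every entry of*

$$
\widehat\pi_k-\pi_k,\qquad\bar X_k-\mu_k,\qquad\bar X-\mu,\qquad\widehat U-U,\qquad\widehat\Sigma-\Sigma
$$

*is at most $\varepsilon/2$ in absolute value.*

The second lemma follows from a single lower bound on $F(A)-F(B)$.

**Lemma 2.** *On $\mathcal E$, the function $F$ attains its minimum, and every minimizer satisfies $\|\widehat B\|_{2,1}\le2\tau$ and $\|\widehat B-B\|_F<\delta$.*

The third lemma contains the main observation. It does not require $\widehat d=d$.

**Lemma 3.** *On $\mathcal E$, every $v\in\widehat{\mathcal S}$ satisfies*

$$
\|v\|_1\le\frac{2\tau}{\delta}\|v\|_2,\qquad v^\top\widehat\Sigma v\ge\frac{\varphi_{\min}}2\|v\|_2^2. \tag{3.3}
$$

*Moreover, each $\widehat\theta_k$ is well defined, and $\|\widehat\theta_k-\theta_k\|_2\lesssim\delta$.*

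## 4. Conclusion

The singular value threshold both selects the rank and stabilizes the LDA fitted afterward. The identity (2.2) expresses the second role, and it also yields the subspace bound. As a result, accurate classification does not depend on recovering the rank: directions too weak to be detected can be discarded at little cost. As in the original theorem, $K$ is fixed and sparsity is measured by $\tau$. No claim of minimax optimality is made.

## Supplementary Material: Proofs

We quote two standard results.

*Bernstein's inequality* (Vershynin (2018, Secs. 2.7–2.8)). Let $(\xi_i,\zeta_i)$ be independent and identically distributed pairs of real variables, with $\mathrm E\exp(\xi_1^2/L)\le2$ and $\mathrm E\exp(\zeta_1^2/L)\le2$. There is $c>0$, depending only on $L$, such that for $0<t\le1$,

$$
\Pr\Big\{\Big|n^{-1}\sum_{i=1}^n\xi_i\zeta_i-\mathrm E(\xi_1\zeta_1)\Big|>t\Big\}\le2\exp(-cnt^2).
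$$

*Weyl's inequality* (Horn and Johnson (2013, Sec. 7.3)). For matrices of the same size, $|\sigma_i(A)-\sigma_i(A')|\le\sigma_1(A-A')\le\|A-A'\|_F$ for all $i$.

### S1. Proof of Lemma 1

The vector $Z_i=X_i-\mu_{Y_i}$ is $N(0,\Sigma)$ and independent of $Y_i$. Its $p$ coordinates and the $K$ indicators $I(Y_i=k)$ satisfy the condition of Bernstein's inequality with $L=3M$. Apply the inequality to all pairs of these variables, with $t=a\varepsilon$ and a constant $0<a\le1/(2TK)$ to be chosen. With probability at least $1-2(p+K)^2\exp(-ca^2n\varepsilon^2)$, for all $k$,

$$
\Big\|\frac1n\sum_iZ_iZ_i^\top-\Sigma\Big\|_{\max}\le t,\qquad
\Big\|\frac1n\sum_iI(Y_i=k)Z_i\Big\|_{\max}\le t,\qquad|\widehat\pi_k-\pi_k|\le t.
$$

Call this event $\mathcal E$. On it, $\widehat\pi_k\ge\pi_k/2$, so $\|\bar X_k-\mu_k\|_{\max}\le t/\widehat\pi_k\lesssim t$. Also, $|\widehat\pi_k^{1/2}-\pi_k^{1/2}|\le t\pi_k^{-1/2}\lesssim t$. Together with (3.2), the identities

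$$
\begin{aligned}
\bar X-\mu&=\sum_k\widehat\pi_k(\bar X_k-\mu_k)+\sum_k(\widehat\pi_k-\pi_k)(\mu_k-\mu),\\
(\widehat U-U)e_k&=\widehat\pi_k^{1/2}\{(\bar X_k-\mu_k)-(\bar X-\mu)\}+(\widehat\pi_k^{1/2}-\pi_k^{1/2})(\mu_k-\mu),\\
\widehat\Sigma&=\frac1n\sum_iZ_iZ_i^\top-\sum_k\widehat\pi_k(\bar X_k-\mu_k)(\bar X_k-\mu_k)^\top
\end{aligned}
$$

show that every entry listed in the lemma is $\lesssim a\varepsilon$ in absolute value, with a constant independent of $a$. Choose $a$ so that this bound is at most $\varepsilon/2$. ∎

### S2. Proof of Lemma 2

Let $G=\widehat U-\widehat\Sigma B=(\widehat U-U)-(\widehat\Sigma-\Sigma)B$. Each row of $G$ has Euclidean norm at most $(\varepsilon/2)(K^{1/2}+\|B\|_{2,1})\le\varepsilon\tau$. Hence, for any $A$ and $\Delta=A-B$, we have $\mathrm{tr}(\Delta^\top G)\le\varepsilon\tau(\|A\|_{2,1}+\tau)$. The total penalty is at least $5\varepsilon\tau\|A\|_{2,1}$ at $A$, and at most $\lambda_1\tau\le6\varepsilon\tau^2$ at $B$. Expanding the quadratic about $B$ gives

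$$
\begin{aligned}
F(A)-F(B)&\ge\tfrac12\mathrm{tr}(\Delta^\top\widehat\Sigma\Delta)-\mathrm{tr}(\Delta^\top G)+5\varepsilon\tau\|A\|_{2,1}-6\varepsilon\tau^2\\
&\ge\tfrac12\mathrm{tr}(\Delta^\top\widehat\Sigma\Delta)+4\varepsilon\tau\|A\|_{2,1}-7\varepsilon\tau^2 .
\end{aligned}
$$

Because $\widehat\Sigma$ is positive semidefinite, the continuous function $F$ tends to infinity with $\|A\|_{2,1}$, and so attains its minimum.

At a minimizer $A=\widehat B$, the left side is at most zero. Therefore, $\mathrm{tr}(\Delta^\top\widehat\Sigma\Delta)\le14\varepsilon\tau^2$ and $\|\widehat B\|_{2,1}\le2\tau$, whence $\|\Delta\|_{2,1}\le3\tau$. By (1.1),

$$
\varphi_{\min}\|\Delta\|_F^2\le\mathrm{tr}(\Delta^\top\Sigma\Delta)\le14\varepsilon\tau^2+\frac\varepsilon2(3\tau)^2<22\varepsilon\tau^2<\varphi_{\min}\delta^2. \qquad ∎
$$

### S3. Proof of Lemma 3

Let $v\in\widehat{\mathcal S}$. By (2.2), $v=\widehat Bh$ for some $h$ with $\|h\|_2\le\|v\|_2/\delta$. The first inequality in (3.3) follows from (1.1) and Lemma 2. It implies the second, because

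$$
|v^\top(\widehat\Sigma-\Sigma)v|\le\frac\varepsilon2\|v\|_1^2\le\frac{2\varepsilon\tau^2}{\delta^2}\|v\|_2^2\le\frac{\varphi_{\min}}{11}\|v\|_2^2 .
$$

Thus, the inverse in (2.3) exists, and $\widehat\theta_k\in\widehat{\mathcal S}$ satisfies the normal equations $v^\top\widehat\Sigma\widehat\theta_k=v^\top(\bar X_k-\bar X)$ for all $v\in\widehat{\mathcal S}$.

Write $\theta_k=Bw_k$, where $w_k=\pi_k^{-1/2}e_k$, and set $u_k=\widehat BVV^\top w_k\in\widehat{\mathcal S}$ (with $VV^\top=0$ if $\widehat d=0$). The discarded part $\widehat B-\widehat BVV^\top$ has all its singular values below $\delta$. Hence, Lemma 2 and (1.1) give

$$
\|u_k-\theta_k\|_2\le2\delta\|w_k\|_2\lesssim\delta,\qquad\|u_k\|_1\le2\tau\|w_k\|_2\lesssim\tau. \tag{S.1}
$$

Take $v=\widehat\theta_k-u_k$ in the normal equations, and use $\Sigma\theta_k=\mu_k-\mu$:

$$
\begin{aligned}
\frac{\varphi_{\min}}2\|v\|_2^2\le v^\top\widehat\Sigma v
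&=v^\top\Sigma(\theta_k-u_k)+v^\top\{(\bar X_k-\mu_k)-(\bar X-\mu)-(\widehat\Sigma-\Sigma)u_k\}\\
&\lesssim\delta\|v\|_2+\varepsilon\tau\|v\|_1\lesssim\delta\|v\|_2 .
\end{aligned}
$$

Here, the entries of the vector in braces are at most $\varepsilon+\varepsilon\|u_k\|_1/2\lesssim\varepsilon\tau$ in absolute value, and the last step uses (3.3) and $\varepsilon\tau^2\lesssim\delta^2$. So $\|v\|_2\lesssim\delta$, and (S.1) completes the proof. ∎

### S4. Proof of Theorem 1

Fix training data in $\mathcal E$. Lemmas 2 and 3 show that $\widehat B$ and $\widehat\phi$ exist.

*Part (i).* Suppose that $\sigma_{\min}\ge2\delta$. By Weyl's inequality and Lemma 2, $\sigma_i(\widehat B)<\delta$ for $i>d$, whereas $\sigma_d(\widehat B)>\sigma_{\min}-\delta\ge\sigma_{\min}/2\ge\delta$. Hence, $\widehat d=d$.

*Part (ii).* Because $(I-P_\beta)B=0$, (2.2) gives $(I-P_\beta)\widehat\beta=(I-P_\beta)(\widehat B-B)V\Lambda^{-1}$. This matrix has Frobenius norm at most $\delta/\sigma_d(\widehat B)\le2\delta/\sigma_{\min}$. Both projections have rank $d$, so

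$$
D^2(\beta,\widehat\beta)=\frac{d-\|\beta^\top\widehat\beta\|_F^2}{d}=\frac{\|(I-P_\beta)\widehat\beta\|_F^2}{d}\le\frac{4\delta^2}{d\,\sigma_{\min}^2}\le\frac{352M\varepsilon\tau^2}{\sigma_{\min}^2}.
$$

*Part (iii).* The error of the $k$th score is

$$
g_k(x)=\widehat s_k(x)-s_k(x)=(x-m_k)^\top(\widehat\theta_k-\theta_k)-(\widehat m_k-m_k)^\top\widehat\theta_k+\log(\widehat\pi_k/\pi_k).
$$

We bound the three terms using (3.2) and Lemmas 1 and 3. In absolute value, the last is at most $\varepsilon/\pi_k\lesssim\delta$, and the middle one is at most $\varepsilon\|\widehat\theta_k\|_1\le(2\varepsilon\tau/\delta)\|\widehat\theta_k\|_2\lesssim\delta$. For the first, put $v=\widehat\theta_k-\theta_k$. Given $Y^\star=l$, the variable $(X^\star-m_k)^\top v$ has second moment $v^\top\Sigma v+\{(\mu_l-m_k)^\top v\}^2\lesssim\delta^2$. Thus,

$$
\mathrm E\{g_k(X^\star)^2\mid Y^\star=l\}\lesssim\delta^2\qquad\text{for all }k,l. \tag{S.2}
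$$

Now fix $x$, and let $j=\phi(x)$ and $k=\widehat\phi(x)$. At this point, $s_j\ge s_k$ and $\widehat s_k\ge\widehat s_j$. Using $1-e^{-z}\le z$, we obtain

$$
0\le q_j-q_k=q_j\{1-e^{-(s_j-s_k)}\}\le s_j-s_k\le g_k-g_j. \tag{S.3}
$$

The average of $q_{\phi(x)}(x)-q_{\widehat\phi(x)}(x)$ over $x=X^\star$ is $R_n-R$. By (S.3), (S.2), and the Cauchy–Schwarz inequality,

$$
0\le R_n-R\le\sum_{k=1}^K\mathrm E|g_k(X^\star)|\lesssim\delta\lesssim(\varepsilon\tau^2)^{1/2}. \qquad ∎
$$

**Remark 1.** Part (iii) uses only that $\widehat\theta_k\in\widehat{\mathcal S}$ and $\|\widehat\theta_k-\theta_k\|_2\lesssim\delta$. By (S.1) and Lemma 1, both properties also hold for $\widehat\pi_k^{-1/2}P_{\widehat\beta}\widehat Be_k=(\pi_k/\widehat\pi_k)^{1/2}u_k$. The theorem therefore also covers the rule that reads its coefficients from the truncated $\widehat B$ without refitting.

### S5. Proof of Proposition 1

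For $j\ne k$, let $S_{jk}=(s_j-s_k)(X^\star)$ and $H_{jk}=(g_k-g_j)(X^\star)$. By (S.3),

$$
R_n-R\le\sum_{j\ne k}\mathrm E\{S_{jk}\,I(0\le S_{jk}\le H_{jk})\}.
$$

Fix a pair, drop the subscripts, and condition on $Y^\star=l$. Then, $(S,H)$ is jointly normal. We have $\mathrm{var}(S)\ge1/Q$ by (A3), $\mathrm E(S^2)\lesssim1$ by (3.2) and (A1)–(A2), and $\mathrm E(H^2)\lesssim\delta^2$ by (S.2). Write $H=\rho S+W$, where $\rho=\mathrm{cov}(H,S)/\mathrm{var}(S)$. Then, $W$ is independent of $S$, $|\rho|\lesssim\delta$, and $\mathrm E(W^2)\lesssim\delta^2$.

We may assume that $|\rho|\le1/2$, because otherwise $R_n-R\le1\lesssim\delta^2$. Then, $0\le S\le H$ implies $0\le S\le2W$. The density of $S$ is at most $Q^{1/2}$, so

$$
\mathrm E\{S\,I(0\le S\le H)\}\le Q^{1/2}\,\mathrm E\int_0^{2|W|}z\,dz=2Q^{1/2}\,\mathrm E(W^2)\lesssim\delta^2\lesssim\varepsilon\tau^2 .
$$

Averaging over $l$ and summing over the pairs completes the proof. ∎
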